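# On the Minimum Description Length Principle for Images with Piecewise Constant Parameters

Claude

*Autonomous unpublished manuscript*

Abstract—**Universal lossless coding is studied for a two-dimensional memoryless source whose letter distribution jumps across an unknown closed edge. The minimax redundancy is asymptotically proportional to the length of the edge, and the price per unit length is found to first order as the contrast $\delta$ tends to zero. It is $c\delta$ for the expected redundancy and $c_*\delta(\ln 1/\delta)^{3/4}$ for the pointwise redundancy, where $c$ and $c_*$ are absolute constants. Thus a faint edge, unlike a transition instant, cannot be described pointwise at its average price. The second constant comes from a renormalization theorem: when a length-penalized edge is fitted to white noise, the effective penalty evolves with the logarithm of the scale by the affine curvature flow. The constant is expressed through the time in which this flow shrinks a square to a point.**

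Key Words—**Minimum description length, universal coding, segmentation, edge detection, affine curvature flow.**

## I. Introduction

When the parameter of a source jumps at an unknown instant, a universal code must pay for locating the jump. Merhav [1] extended Rissanen's minimum description length (MDL) principle [2] to this situation and found a price of $\ln n$ nats per transition in a string of $n$ letters. This price does not depend on the size of the jump, and it is the same on the average and for individual strings. Edge detection is one of the applications proposed in [1]. In an image, however, the jump takes place along a curve. MDL segmentation methods customarily charge a fixed amount per unit length, such as the $\ln 3$ nats of a chain code (see, e.g., [3], [4]). This is only an upper bound, and our purpose is to find the true price.

Consider an $N\times N$ image whose pixels are independent, with distribution $p$ inside an unknown closed edge of length at most $L$ and distribution $q$ outside it. Let $\delta^2=\sum_x(p(x)-q(x))^2/q(x)$. We show that the minimax expected and pointwise redundancies are $\sigma L+o(L)$ and $\sigma^*L+o(L)$, respectively, and that as $\delta\to0$,

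$$\sigma\sim c\,\delta,\qquad \sigma^*\sim\Big(\frac{a}{t_\square}\Big)^{3/4}\delta\,\Big(\ln\frac1\delta\Big)^{3/4}.\tag{1}$$

Here $c$ and $a$ are absolute constants, and $t_\square$ is the time in which the square $[-1,1]^2$ vanishes when its boundary moves inward with speed $(\text{curvature})^{1/3}$. The average price of a faint edge is therefore proportional to its length times its jump, which is a total variation. The pointwise price is larger by an unbounded factor.

The reason for (1) is as follows. The data locate the edge only to within about $1/\delta$ pixels, so on the average a constant number of nats is spent on each stretch of that length. A pointwise code must also compete with edges that fit the noise on every scale between $1$ and $1/\delta$. Fitting the fine scales lowers the effective cost of length on the coarser ones, by an amount that depends on the direction. White noise is invariant under area-preserving linear maps, and so the cost evolves by a flow with the same invariance. This is the affine curvature flow, known in image processing as a smoothing device [5], [6]. The pointwise price is the penalty at which the effective cost reaches zero exactly at the scale $1/\delta$.

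General entropy and Gaussian-width bounds [7], [8] address such redundancies up to constant factors. The exponent $3/4$ is that of Leighton and Shor [9]. Its form for Gaussian lattice fields is due to Ding and Wirth [10], again up to constant factors, and we obtain the sharp constant in their theorem along the way. The closest earlier work is by Otto, Palmieri, and Wagner [11], who proved the existence of the leading constant in the linearized problem, where the curve is a graph and length is replaced by Dirichlet energy. Lemma 3 below is a version of their result. For Euclidean length the flow reduces to a scalar equation that their linearization suggests, and no priority is claimed for that case. To our knowledge, the law (1) and the flow for general length functionals, which a pixel lattice requires, are new. The same flow arises in convex hull peeling [12], and deducing convergence from monotonicity and a one-step expansion is the method of [13]. The constants $c$ and $a$ are characterized by limits and are not evaluated in closed form.

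Section II contains the definitions. In Section III we state the results and prove the renormalization theorem. The lower bounds on the redundancy are derived in Section IV, and the codes are constructed in Section V.

## II. Notation and Definitions

Code lengths are in nats, and a code is identified with a probability mass function (PMF) $Q$. The letter $C$ denotes constants that may change from line to line, and "whp" means with probability tending to one.

*Pixels* are the $n=N^2$ unit lattice squares of $[0,N]^2$. An *edge* is a self-avoiding closed lattice polygon in $[0,N]^2$, oriented counterclockwise. Let $\mathcal E(N,L)$ be the set of edges of length at most $L$. Given PMFs $p,q$ on a finite alphabet, $P_\gamma$ makes the pixels independent, with law $p$ inside $\gamma$ and $q$ outside. The expected and pointwise minimax redundancies of a family $\mathcal F$ of edges are

$$R(\mathcal F)=\min_Q\max_{\gamma\in\mathcal F}D(P_\gamma\|Q),\qquad R^*(\mathcal F)=\min_Q\max_{\gamma\in\mathcal F,\,x}\ln\frac{P_\gamma(x)}{Q(x)}.$$

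The first is the capacity of the channel from $\gamma$ to the image (see [14]), and the second equals $\ln\sum_x\max_\gamma P_\gamma(x)$ [15]. Both are monotone in $\mathcal F$ and additive over free choices that affect disjoint sets of pixels. On a union of $k$ families, each exceeds its largest value on one of them by at most $\ln k$.

Limits as $\delta\to0$ are taken under the following condition, and are uniform under it.

(A) All letter probabilities of $p$ and $q$ are at least a fixed positive number.

A *path* $\gamma$ is an oriented polygonal line, which may cross itself. It has Euclidean length $|\gamma|$, number of sides $\#\gamma$, and chord vector $v(\gamma)$. For a positively homogeneous function $\varphi$ on $\mathbb R^2$, let $\varphi(\gamma)$ be the sum of $\varphi$ over the sides.

Let $W$ be white noise on the plane. Put $W(\gamma)=\int \mathrm{ind}_\gamma\,dW$, where $\mathrm{ind}_\gamma$ is the winding number of $\gamma$ closed by its chord. We use the version that is continuous in the vertices. The isoperimetric inequality gives $\operatorname{Var}W(\gamma)\le|\gamma|^2$. If $\gamma$ is cut into pieces $\gamma_i$ whose chords form the path $\gamma'$, then

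$$W(\gamma)=W(\gamma')+\sum_iW(\gamma_i).\tag{2}$$

For an affine map $A$ with $\det A>0$, the process $W(A\gamma)/\sqrt{\det A}$ has the same law as $W(\gamma)$.

A *graph* over a segment is the graph of a piecewise linear function $f$ that vanishes at both ends. Its *energy* is $J(f)=\int f'^2$. Define

$$G(m)=\mathbb E\sup\{W(f):\ f\text{ a graph over }[0,1],\ \#f\le m,\ J(f)\le1\}.$$

A norm $\varphi$ is *regular* if, as a function of the angle on the unit circle, it is smooth and $r_\varphi=\varphi+\varphi''>0$. It is then the support function of a convex curve with radius of curvature $r_\varphi$. The *affine curvature flow* is

$$\partial_s\varphi_s=-r_{\varphi_s}^{-1/3},\qquad\varphi_0=\varphi .\tag{3}$$

It has a unique smooth solution, consisting of regular norms, on a finite interval $[0,t_\varphi)$, and $\varphi_s\to0$ as $s\to t_\varphi$ [6], [16]. The comparison principle makes $t_\varphi$ monotone in $\varphi$, and $t_{\lambda\varphi}=\lambda^{4/3}t_\varphi$. Hence $t_\varphi$ extends continuously to all norms. It equals $3/4$ for the Euclidean norm. Its value for the $\ell^1$ norm, the support function of $[-1,1]^2$, is $t_\square$.

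Finally, the *cost* of a path at noise level $\epsilon$ is

$$H_\varphi(\gamma)=\varphi(\gamma)-\epsilon W(\gamma).$$

For $t>0$, *regime $t$* is any limit in which $\epsilon\to0$, $m\to\infty$, and $\epsilon^{4/3}\ln m\to t$.

## III. The Price of an Edge

*Theorem 1:* Let $N,L\to\infty$ with $\ln N=o(L)$ and $L=o(N^2)$.

a) For all $p,q$, the ratios $R(\mathcal E(N,L))/L$ and $R^*(\mathcal E(N,L))/L$ converge to limits $\sigma(p,q)$ and $\sigma^*(p,q)$.

b) There is an absolute constant $c\in(0,\infty)$ such that, under (A), as $\delta\to0$,

$$\sigma=(c+o(1))\,\delta,\qquad\sigma^*=(c_*+o(1))\,\delta\,(\ln1/\delta)^{3/4}.$$

Here $c_*=(a/t_\square)^{3/4}$, with $a$ as in Theorem 2.

c) There is a prior $w$ on $\mathcal E(N,L)$ such that for every $\eta>0$, all large $L$, and every code $Q$,

$$w\{\gamma:\ D(P_\gamma\|Q)\le(\sigma-\eta)L\}\le e^{-\eta L/2}.$$

d) There is one strongly sequential code, not depending on $p,q,L$, or $N$, with the following property. For all strictly positive $p,q$, and uniformly in $\gamma\in\mathcal E(N,L)$, its expected redundancy is at most $\sigma L+o(L)$ and its pointwise redundancy is at most $\sigma^*L+o(L)$.

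The main difficulty is the formula for $\sigma^*$. It rests on the following description of an edge fitted to pure noise.

*Theorem 2:* The limit $g=\lim G(m)/(\ln m)^{3/4}$ exists in $(0,\infty)$. Put $a=\frac34\,2^{-1/3}g^{4/3}$.

a) Let $\varphi$ be regular, $0<at<t_\varphi$, $|e|=1$, and $\eta>0$. For every sufficiently large $\Lambda$, whp in regime $t$,

$$\Big|\min\{H_\varphi(\gamma):\ \gamma\text{ from }0\text{ to }e,\ |\gamma|\le\Lambda,\ \#\gamma\le m\}-\varphi_{at}(e)\Big|\le\eta .$$

b) For every norm $\varphi$,

$$\mathbb E\sup\{W(\gamma):\ \gamma\text{ starts at }0,\ \varphi(\gamma)\le1,\ \#\gamma\le m\}\sim\Big(\frac{a\ln m}{t_\varphi}\Big)^{3/4}.$$

The argument exploits a gap between two orders of magnitude. With $T=\ln m$, the gain from fitting the noise is of order $T^{3/4}$, while a union bound over polynomially many locations costs only $T^{1/2}$. A statement about one small piece of a path therefore holds for all pieces at once, and no independence between scales is needed.

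*Proof of Theorem 2:* Lemmas 1 and 2 make this observation precise, and Lemma 3 produces $g$. Lemma 4 composes ranges of scales, and Lemmas 5 and 6 compute the effect of a short range. We use two known facts.

(G) If $Z$ is the finite supremum of a Gaussian process, not necessarily centered, with variances at most $v$, then $\Pr\{|Z-\mathbb EZ|>y\}\le2e^{-y^2/2v}$.

(LS) For an array $\xi$ on the pixels of an $M\times M$ square, let $\xi(\gamma)=\sum_z\mathrm{ind}_\gamma(z)\xi_z$. Let $\|\xi\|$ be the maximum of $|\xi(\gamma)|/|\gamma|$ over closed lattice paths in the square. For independent standard Gaussian entries, $\mathbb E\|\xi\|$ lies between two positive constant multiples of $(\ln M)^{3/4}$ [10]. By Talagrand's comparison theorem [17], $\mathbb E\|\xi\|\le Cy(\ln M)^{3/4}$ for independent centered entries bounded by $y$.

Closed paths split into self-avoiding loops, so the maximum in (LS) is attained on such a loop. For the same reason, the sum of $\xi$ over any set of pixels is at most $\|\xi\|$ times its perimeter. By (G), requiring the loop to surround a given pixel would not affect the order in (LS).

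*Lemma 1:* Fix a square $B$, and let $m^{-5}\le h\le1$. The following hold whp as $m\to\infty$.

a) Every triangle $\Delta\subset B$ satisfies $|W(\Delta)|\le C\sqrt T(\sqrt{\operatorname{area}\Delta}+m^{-5})$.

b) Let $\gamma\subset B$ be closed or have its endpoints in $h\mathbb Z^2$. Obtain $\gamma^h$ by rounding its vertices to $h\mathbb Z^2$ and replacing each side by a nearest monotone staircase. Then $|\gamma^h|$ exceeds the $\ell^1$ length of $\gamma$ by at most $2h\#\gamma$, and

$$|W(\gamma)-W(\gamma^h)|\le C\sum_{\text{sides }v}\sqrt{Th(|v|+h)}.$$

c) Every closed path $\gamma\subset B$ satisfies $|W(\gamma)|\le CT^{3/4}|\gamma|+m^{-2}\#\gamma$.

*Proof:* A union bound gives a) for triangles with vertices in $m^{-20}\mathbb Z^2$. By Kolmogorov's criterion, $W(\Delta)$ is Hölder continuous of order $1/3$ in the vertices, which gives a) in general.

In b), rounding a side $v$ sweeps two triangles of area at most $Ch(|v|+h)$. The region between the rounded side and its staircase obeys the same area bound, and there are only polynomially many such regions. Part a) and another union bound give b).

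For c), apply b) with $h=m^{-5}$, and bound $W(\gamma^h)$ by (LS) and (G). ∎

*Lemma 2:* Fix $\Lambda\ge1$. Let $\mathcal G_m$ be a family of paths from the origin with $|\gamma|\le\Lambda$ and $\#\gamma\le m$, and let $k_m$ be a bounded deterministic function on it. Put

$$Z(A)=\sup_{\gamma\in\mathcal G_m}\big[W(A\gamma)/\sqrt{\det A}-k_m(\gamma)\big].$$

Then whp $|Z(A)-\mathbb EZ(I)|\le C\sqrt T$ simultaneously for all affine $A$ with coefficients bounded by $\Lambda$ and $\det A\ge m^{-6}$. The constant depends only on $\Lambda$.

*Proof:* Every $Z(A)$ has the law of $Z(I)$. By (G), the claim holds on an $m^{-20}$-net of the admissible maps. Passing from $A$ to a nearest point of the net sweeps $2(m+1)$ triangles of area $O(m^{-20})$. By Lemma 1a), this changes $W(A\gamma)$ by $O(\sqrt Tm^{-4})$, and $W(A\gamma)$ itself is $O(m\sqrt T)$. The factor $(\det A)^{-1/2}$ is at most $m^3$ and changes by $O(m^{-11})$. Hence $Z(A)$ changes by $o(1)$. ∎

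*Lemma 3:* $G(m)/(\ln m)^{3/4}$ converges to some $g\in[0,\infty)$.

*Proof:* Lemma 1c) and (G) give $G(m)\le CT^{3/4}$. Let $m=m_1m_2$ be large, with $m_1,m_2\ge2$. Choose $J_1+J_2=1$ with $J_i$ proportional to $G(m_i)^{4/3}$, so that $J_i\ge1/(CT)$. Whp there is a graph $f$ over $[0,1]$ with at most $m_1$ sides, energy at most $J_1$, and $W(f)\ge J_1^{1/4}G(m_1)-C\sqrt T$.

For each side of $f$ lying over an interval $[x_0,x_0+w]$ with $w\ge m^{-2}$, consider

$$A(x,y)=\big(x_0+wx,\ f(x_0+wx)+w\sqrt{J_2}\,y\big),\qquad 0\le x\le1.$$

By Lemma 2, the side can be replaced by the image under $A$ of a graph with at most $m_2$ sides and energy at most one, so that $W$ increases by at least $wJ_2^{1/4}(G(m_2)-C\sqrt T)$. The energy increases by at most $wJ_2$, because the cross term integrates to zero. The sides that were not replaced have total width at most $1/m$.

The resulting graph is admissible for $G(m)$. Using (G) once more,

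$$G(m_1m_2)\ge\big(G(m_1)^{4/3}+G(m_2)^{4/3}\big)^{3/4}-C\sqrt T .$$

Thus $u_j=G(2^j)^{4/3}$ satisfies $u_{i+j}\ge u_i+u_j-C(i+j)^{3/4}$ and $u_j\le Cj$. By the de Bruijn–Erdős theorem [18], superadditivity up to an increasing error $\omega(i+j)$ with $\sum\omega(j)/j^2<\infty$ implies that $u_j/j$ converges. Monotonicity of $G$ completes the proof. ∎

We define $a$ from $g$ as in the theorem, allowing $a=0$ for the moment. For a norm $\varphi$ and a continuous positively homogeneous $\psi$, we introduce two relations.

- $\varphi\succeq_t\psi$ means that for every $\eta>0$, whp in regime $t$, all paths from $0$ with $|\gamma|\le1$ and $\#\gamma\le m$ satisfy $H_\varphi(\gamma)\ge\psi(v(\gamma))-\eta$.
- $\varphi\preceq_t\psi$ means that there is a $\Lambda$ such that for every unit vector $e$ and $\eta>0$, whp in regime $t$, some path from $0$ to $e$ with $|\gamma|\le\Lambda$ and $\#\gamma\le m$ satisfies $H_\varphi(\gamma)\le\psi(e)+\eta$.

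By scaling, the bound $1$ in the first relation may be replaced by any constant. The first relation persists when $\psi$ is decreased, and the second when $\psi$ is increased.

*Lemma 4:* Let $\varphi,\psi,\chi$ be norms. If $\varphi\succeq_s\psi$ and $\psi\succeq_t\chi$, then $\varphi\succeq_{s+t}\chi$. The same holds for $\preceq$.

*Proof:* Work in regime $s+t$, so that $\epsilon\sqrt T\to0$. Put $m_1=\lceil\exp(s\epsilon^{-4/3})\rceil$.

For $\succeq$, let $m_2=\lceil m/m_1\rceil$. Cut $\gamma$ at every $m_1$th vertex and at every multiple of $1/m_2$ in arclength. This gives at most $2m_2$ pieces $\gamma_i$, each with at most $m_1$ sides and length at most $1/m_2$. Apply Lemma 2 with $k_m(\gamma)=[\varphi(\gamma)-\psi(v(\gamma))]/\epsilon$ to the translates of the dilation by $1/m_2$. Together with $\varphi\succeq_s\psi$, it shows that whp every possible piece satisfies

$$H_\varphi(\gamma_i)\ge\psi(v(\gamma_i))-\eta/m_2.$$

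By (2), $H_\varphi(\gamma)\ge H_\psi(\gamma')-2\eta$, where $\gamma'$ is the path of chords. It has length at most one and at most $2m_2$ sides, so $\psi\succeq_t\chi$ applies to it.

For $\preceq$, take a path $\gamma'$ given by $\psi\preceq_t\chi$, with at most $\lfloor m/m_1\rfloor$ sides. Fix a finite $\eta$-dense set of unit vectors $e_j$. Each side $v$ of $\gamma'$ is the image of some $[0,e_j]$ under a similarity that rotates by $O(\eta)$. Such a rotation changes the $\varphi$-length of a path by $O(\eta)$ times its length. Apply Lemma 2 for each $e_j$, with $k_m(\gamma)=\varphi(\gamma)/\epsilon$. Together with $\varphi\preceq_s\psi$, it shows that whp every side with $|v|\ge m^{-2}$ can be replaced by a path with at most $m_1$ sides, length at most $\Lambda|v|$, and cost at most $\psi(v)+C\eta|v|$. The other sides have total length at most $1/m$. By (2), the new path has cost at most $H_\psi(\gamma')+C\eta+o(1)$. Its length is bounded independently of $\eta$. ∎

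The next lemma is a form of the standard Lipschitz truncation by the maximal function.

*Lemma 5:* For $\beta\in(0,1)$ there is $K\ge2$ with the following property. Let $X=|\gamma|-|v(\gamma)|$, and suppose that $KX<|\gamma|$. Then one can replace at most $\#\gamma$ disjoint arcs of $\gamma$, of total length at most $KX$, by their chords so as to obtain a graph $f$ over the chord of $\gamma$ with $|f'|\le\beta$ and $\#f\le3\#\gamma$.

*Proof:* Parametrize $\gamma$ by arclength, let $e$ be the direction of its chord, and put $u=1-\dot\gamma\cdot e\ge0$. Then $\int u=X$. Let $\kappa=1-(1+\beta^2)^{-1/2}$ and $K=2/\kappa$. An arc on which the mean of $u$ is at most $\kappa$ has a chord that points forward with slope at most $\beta$.

Let $U$ be the union of the relatively open intervals on which the mean of $u$ exceeds $\kappa$. Each compact subset of $U$ has a cover by such intervals of multiplicity at most two, so $|U|\le KX<|\gamma|$. On each component of $U$ the mean is at most $\kappa$, since otherwise the component could be lengthened. Each component contains the interior of a side on which $u>\kappa$, and the interiors of all such sides lie in $U$. Replacing the components by their chords proves the lemma. ∎

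*Lemma 6:* Let $\varphi$ range over the norms of a solution of (3) on a compact time interval. For every $\eta>0$ and all sufficiently small $\tau$, uniformly in this range,

$$\varphi\succeq_\tau\varphi-\tau(a+\eta)r_\varphi^{-1/3},\qquad\varphi\preceq_\tau\varphi-\tau(a-\eta)r_\varphi^{-1/3}.$$

The right sides are extended homogeneously from the unit circle.

*Proof:* For a unit vector $e$, let $r=r_\varphi(e)$ and $\tilde\varphi(v)=\varphi(v)-\nabla\varphi(e)\cdot v$. This function is sublinear. At angle $\theta\in[-\pi,\pi]$ from $e$ it equals $\int_0^\theta\sin(\theta-y)r_\varphi(y)\,dy$. Therefore

$$\tilde\varphi(v)\ge(\min r_\varphi)(|v|-v\cdot e),\qquad\tilde\varphi(e+ye^\perp)=(1+O(\beta))\frac{ry^2}2\quad(|y|\le\beta).\tag{4}$$

We choose $\beta$ small and then $\tau$ small. By Lemma 1c), whp in regime $\tau$, any collection of closed paths in a fixed square, with $O(m)$ sides in all, satisfies

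$$\epsilon\sum|W(\gamma_i)|\le C\tau^{3/4}\sum|\gamma_i|+o(1).\tag{5}$$

We also use the elementary identity

$$\min_{J\ge0}\Big[\frac{rJ}2-g\tau^{3/4}\rho^{3/4}J^{1/4}\Big]=-\rho\tau a\,r^{-1/3},\tag{6}$$

where the minimum is attained at $J=\rho\tau(g/2r)^{4/3}$.

For the first relation, let $|\gamma|\le1$, $\#\gamma\le m$, and $v(\gamma)=\rho e$. Put $Y=\varphi(\gamma)-\rho\varphi(e)=\tilde\varphi(\gamma)$, so that $Y\ge X/C$ by (4). If $KX\ge|\gamma|$, then (5) gives $\epsilon W(\gamma)\le Y+o(1)$ for small $\tau$, which suffices.

Otherwise, take $f$ from Lemma 5. Sublinearity and (4) give $Y\ge(1-C\beta)rJ(f)/2$. By (2) and (5),

$$\epsilon W(\gamma)\le\epsilon W(f)+CK\tau^{3/4}X+o(1)\le\epsilon W(f)+\beta Y+o(1).$$

Moreover, whp all such $f$ satisfy

$$\epsilon W(f)\le g\tau^{3/4}\rho^{3/4}J(f)^{1/4}+o(1).$$

For $\rho<1/m$ this follows from (5). For $\rho\ge1/m$, put $J=\max(J(f),1/m)$. Then $f$ is the image of a graph admissible for $G(3m)$ under a rotation of $\operatorname{diag}(\rho,\sqrt{\rho J})$, and Lemmas 2 and 3 apply. Combining these inequalities with (6) gives

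$$H_\varphi(\gamma)\ge\rho\big[\varphi(e)-(1+C\beta)\tau ar^{-1/3}\big]-o(1),$$

which proves the first relation.

For the second, let $\rho=1$ and let $J=O(\tau)$ be the minimizer in (6). By Lemma 3 and (G), whp there is a graph $f_0$ over $[0,e]$ with at most $m/3$ sides, energy at most $J$, and $\epsilon W(f_0)\ge g\tau^{3/4}J^{1/4}-o(1)$. Its excess length $X$ is at most $J/2$, so Lemma 5 applies and gives a graph $f$. Taking chords does not increase the energy. By (5), it lowers $\epsilon W$ by at most $CK\tau^{7/4}+o(1)$. Hence

$$H_\varphi(f)\le\varphi(e)-\tau ar^{-1/3}+C\beta\tau+CK\tau^{7/4}+o(1).$$

Since $|f|\le2$, the second relation follows. ∎

We can now complete the proof of Theorem 2. Let $\varphi$ be regular and $0<s<t_\varphi$. Divide $[0,s]$ and $[0,t]$ into $k$ equal steps. By (3), one step of the flow subtracts $(s/k)(r^{-1/3}+o(1))$, uniformly as $k\to\infty$. Lemmas 6 and 4, with a large fixed $k$, give

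$$\varphi\succeq_t\varphi_s\ \text{ if }s>at,\qquad\varphi\preceq_t\varphi_s\ \text{ if }s<at.\tag{7}$$

Part a) follows by taking $s$ close to $at$ on either side.

Let $F(m)$ be the expectation in part b). For any $t$ with $at<t_\varphi$, take $\epsilon=(t/T)^{3/4}$. Since $\varphi_s\ge0$, (7) and (G) give $\epsilon F(m)\le1+o(1)$. Thus

$$\limsup F(m)/T^{3/4}\le(a/t_\varphi)^{3/4}.$$

If $a$ were zero, Lemma 2, applied to translations and dilations with $m$ a fixed power of $M$, would give $\|\xi\|=o((\ln M)^{3/4})$ whp for Gaussian $\xi$. This contradicts (LS) and (G). Hence $a>0$ and $g>0$.

Next take $t=t_\varphi/a$, with $s$ close to $t_\varphi$. By (7), whp some path of bounded length from $0$ to $e$ satisfies

$$\epsilon W(\gamma)\ge\varphi(\gamma)-\eta\varphi(e)\ge(1-\eta)\varphi(\gamma).$$

Lemma 2, applied to dilations, gives $W(\gamma)/\varphi(\gamma)\le F(m)+C\sqrt T$. This proves b) for regular norms. Both sides of b) are monotone and homogeneous of degree $-1$ in $\varphi$, so it extends to all norms. This completes the proof of Theorem 2. ∎

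It remains to carry the result over to bounded noise on the pixels. In the rest of this section, $\ell\to\infty$ and $T=\ln\ell$. The array $\xi$ lives on a square of side between $\ell$ and $C\ell$. Its entries are independent, centered, and uniformly bounded, with variances tending uniformly to one. All estimates are uniform over such arrays. We also write $W$ for the array of white noise integrals over the pixels.

*Lemma 7:* There is a coupling with $\mathbb E\|\xi-W\|=o(T^{3/4})$.

*Proof:* By (LS), we may normalize the variances to one. Tile the square, enlarged if necessary, by blocks of side $k$, a power of two in $[T^2,2T^2)$. Sakhanenko's theorem [19] couples $j$ independent, centered, uniformly bounded variables of unit variance with $j$ independent standard Gaussians so that the difference $V$ of the two sums satisfies $\mathbb Ee^{|V|/C}\le Cj$. Apply it independently in each block $B$. Then $\mathbb E\max_B|V_B|\le CT$. Symmetrization and (LS), conditionally on the $|V_B|$, give $\mathbb E\|V\|\le CT^{7/4}$ on the lattice of blocks.

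Let $\xi^{(j)}$ denote $\xi$ averaged over dyadic blocks of side $j$. For a set $S$ of pixels, the function $B\mapsto|S\cap B|/k^2$ has total variation at most $1/k$ times the perimeter of $S$. Integrating over its level sets gives $\|\xi^{(k)}-W^{(k)}\|\le\|V\|/k$, and the mean of this is $o(1)$.

The array $\xi^{(j)}-\xi^{(2j)}$ sums to zero on each block $B$ of side $2j$, and the mean of its maximum modulus is at most $C\sqrt T/j$. Also, $\min(|S\cap B|,|B\setminus S|)$ is at most $Cj$ times the perimeter of $S$ inside $B$. Hence $\mathbb E\|\xi^{(j)}-\xi^{(2j)}\|\le C\sqrt T$. Summing over dyadic $j<k$ gives $\mathbb E\|\xi-\xi^{(k)}\|\le C\sqrt T\ln T$, and the same holds for $W$. ∎

*Lemma 8:* Let $c_*=(a/t_\square)^{3/4}$.

a) For a fixed lattice path $\gamma_0$ of length at most $\ell$,

$$\mathbb E\max_\gamma\xi(\gamma-\gamma_0)\le(c_*+o(1))\,\ell\,T^{3/4}.$$

Here $\gamma$ runs over the lattice paths of length at most $\ell$ with the same endpoints, and $\gamma-\gamma_0$ is $\gamma$ followed by the reverse of $\gamma_0$.

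b) For every $\eta>0$, whp there is a self-avoiding lattice path $\gamma$ from $(0,0)$ to $(\ell,0)$, otherwise contained in $(0,\ell)\times(-\ell/2,\ell/2)$, with

$$\xi(\gamma)\ge(1-\eta)\,c_*T^{3/4}|\gamma|.$$

c) Both $\|\xi\|/T^{3/4}$ and $\|W\|/T^{3/4}$ tend to $c_*$ in probability.

Part c) is the sharp form of the theorem of [10].

*Proof:* For a), use $\xi(\gamma-\gamma_0)\le W(\gamma)-W(\gamma_0)+2\ell\|\xi-W\|$, Theorem 2b), and Lemma 7.

We next prove the upper bound in c). By Theorem 2b) and Lemma 2, whp all lattice paths in the square with $|\gamma|\le\ell$ satisfy $|W(\gamma)|\le(c_*+o(1))T^{3/4}|\gamma|$. A longer closed path is cut into at most $2|\gamma|/\ell$ such pieces. Their chords form a polygon that is a signed sum of as many triangles, and by Lemma 1a) these contribute $O(\sqrt T|\gamma|)$. Thus whp

$$\|W\|\le(c_*+o(1))T^{3/4}.\tag{8}$$

For b), put $t=t_\square/a$, $\epsilon=1/(c_*T^{3/4})$, and $m=\lfloor\ell/T\rfloor$. This is regime $t$. Choose a regular norm $\varphi$, invariant under a quarter turn, between the $\ell^1$ norm and $1+\eta'$ times that norm. The flow preserves the symmetry, so $\max\varphi_s\le\sqrt2\min\varphi_s$ on the unit circle. Comparison with the inscribed circle then gives $\varphi_s\le C(t_\varphi-s)^{3/4}$ there. Take $s=(1-\eta')t_\square$ with $\eta'$ small. By (7), whp the ends of a given unit segment are joined by a path with at most $m$ sides, length at most some integer $\Lambda$, and cost at most $\eta$. From here on, costs are measured with the $\ell^1$ norm, which only lowers them.

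Divide the unit horizontal segment into $k$ equal parts. Keep $\Lambda+1$ parts at each end straight, and replace each of the others by a path as above on the scale $1/k$. For a large fixed $k$, the result has cost at most $2\eta$, and the replaced parts stay at distance at least $1/k$ from the boundary of $(0,1)\times(-\frac12,\frac12)$. Lemma 1b) with $h=1/\ell$ turns it into a lattice path at an additional cost of $o(1)$, since $mh\le1/T$. After magnification by $\ell$ we have a lattice path $\gamma$ in the required square, of length $O(\ell)$, with

$$|\gamma|-\epsilon W(\gamma)\le3\eta\ell .$$

Now erase its loops. By (8), this raises the left side by at most $o(\ell)$. By Lemma 7, so does replacing $W$ by $\xi$. The self-avoiding path that remains satisfies $\epsilon\xi(\gamma)\ge|\gamma|-4\eta\ell\ge(1-4\eta)|\gamma|$, which proves b).

For the lower bound in c), apply b) to the four sides of a central square of side $\lfloor\ell/4\rfloor$, and use (2). The central square itself contributes $O(\ell)$ in probability. Lemma 7 transfers both bounds between $\xi$ and $W$. ∎

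## IV. The Lower Bound

We begin with the existence of the prices, using the familiar concatenation of self-avoiding polygons.

*Proof of Theorem 1a):* Let $\Phi$ be $R$ or $R^*$. Let $\Phi_L$ be its value on all self-avoiding polygons of length at most $L$ through the origin, and put $\bar\sigma=\limsup\Phi_L/L\le\ln3$. Since $\Phi(\mathcal E(N,L))\le\Phi_L+2\ln(N+1)$, the upper limit of the ratio is at most $\bar\sigma$.

Conversely, fix $L_0$. Classify the polygons counted in $\Phi_{L_0}$ by their bounding box, one of their unit sides on its left border, and one on its right border. Some class has value at least $\Phi_{L_0}-C\ln L_0$.

Place copies of this class in a row, alternating with their mirror images. Leave one empty column between consecutive boxes, and join the facing marked sides by a single pixel. Any choice of one polygon in each box gives a self-avoiding polygon whose length is the sum of their lengths. When a row fills the width of the image, continue in the next row through a corridor whose length is bounded in terms of $L_0$. Since $L=o(N^2)$, this accommodates $(1-o(1))L/L_0$ boxes within the length $L$. By additivity, the lower limit is at least $(\Phi_{L_0}-C\ln L_0)/L_0$. Letting $L_0\to\infty$ along a suitable sequence gives $\bar\sigma$. ∎

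The same proof applies to the expected redundancy of Gaussian pixels with unit variance, mean $u$ inside the edge, and mean zero outside. Call the resulting price $\sigma_G(u)$, and define

$$c=\sup_{u>0}\sigma_G(u)/u .$$

A long strip with optional unit bumps in alternate columns shows that $c>0$. In Section V we show that $c<\infty$.

*Lemma 9:* Under (A), $\sigma(p,q)/\delta\to c$ as $\delta\to0$.

*Proof:* By data processing, $\sigma_G$ is nondecreasing. Magnifying every pixel to a $k\times k$ block multiplies both the length of an edge and the effective contrast by $k$. Hence $\sigma_G(u_0/k)\ge\sigma_G(u_0)/k$. Taking $k=\lceil u_0/u\rceil$ gives $\liminf_{u\to0}\sigma_G(u)/u\ge\sigma_G(u_0)/u_0$ for every $u_0$. Thus $\sigma_G(u)/u\to c$.

Let $I(\pi)$ be the mutual information between a pixel and its inside-or-outside label, when the label has prior $\pi$. It vanishes at $0$ and $1$, and

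$$-I''(\pi)=\sum_x\frac{(p(x)-q(x))^2}{\pi p(x)+(1-\pi)q(x)}=(1+o(1))\delta^2$$

uniformly in $\pi$. For a Gaussian pixel the corresponding integral is $(1+o(1))u^2$, also uniformly, as one sees by bounding the denominator by the larger and the smaller density. So for small $\delta$, $I(\pi)$ lies for all $\pi$ between the Gaussian informations with $u=(1-\eta)\delta$ and $u=(1+\eta)\delta$.

This comparison extends to every joint law of the labels [20]. Indeed, let $Y_z$ be the label of pixel $z$, $X_z$ its value, and $X'$ all other pixel values. Then

$$I(\gamma;X_z,X')=I(\gamma;X')+I(Y_z;X_z\mid X'),$$

so the channels can be exchanged one pixel at a time. Therefore $\sigma_G((1-\eta)\delta)\le\sigma\le\sigma_G((1+\eta)\delta)$, and the lemma follows. ∎

We turn to the pointwise price. Draw the image from $P_{\gamma_0}$ for a reference edge $\gamma_0$. Put $\lambda_z=\ln[p(X_z)/q(X_z)]$ and $\xi_z=(\lambda_z-\mathbb E\lambda_z)/\delta$. Under (A), the $\xi_z$ are independent, centered, and uniformly bounded, and their variances tend to one. Also, $D(p\|q)$ and $D(q\|p)$ are at most $\delta^2$ for small $\delta$. Consequently,

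$$\ln\frac{P_\gamma(X)}{P_{\gamma_0}(X)}=\delta\,[\xi(\gamma)-\xi(\gamma_0)]-D(P_{\gamma_0}\|P_\gamma),\tag{9}$$

where the divergence is at most $\delta^2$ times the number of pixels whose labels differ. Furthermore,

$$R^*(\mathcal F)=\ln\mathbb E\max_{\gamma\in\mathcal F}\frac{P_\gamma(X)}{P_{\gamma_0}(X)}.\tag{10}$$

*Lemma 10:* Under (A), $\sigma^*\ge(c_*-o(1))\,\delta(\ln1/\delta)^{3/4}$.

*Proof:* Let $\ell=2\lceil1/\delta\rceil$ and $T=\ln\ell$. Let $\gamma_0$ bound a $k\ell\times\ell$ rectangle. Its long sides consist of $2k$ segments of length $\ell$, and the open squares of side $\ell$ bisected by these segments are disjoint. In each square, replace the segment by a path as in Lemma 8b) if one exists, and keep it otherwise. The choice is made by a fixed rule that uses only the pixels of that square. The result is an edge $\gamma$.

Let $\mu\ge\ell$ be the mean length of a piece. For small $\delta$, the mean of $\xi$ on a piece is at least $(1-2\eta)c_*T^{3/4}\mu$. Fix $\delta$, put $N=L=\lceil2k\mu(1+\eta)\rceil$, and let $k\to\infty$. By the law of large numbers, whp $|\gamma|\le L$ and

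$$\xi(\gamma)-\xi(\gamma_0)\ge(1-4\eta)c_*T^{3/4}L .$$

The divergence in (9) is at most $2k\ell^2\delta^2\le C\delta L$. Now (10) gives $\sigma^*\ge(1-4\eta)c_*\delta T^{3/4}-C\delta$. ∎

*Proof of Theorem 1c):* This is the strong redundancy–capacity argument of [14]. Let $w$ achieve the capacity $R=R(\mathcal E(N,L))$, and let $Q_w$ be its mixture. Then $D(P_\gamma\|Q_w)=R$ on the support of $w$. Let $S$ be the exceptional set, assume $w(S)>0$, and let $Q_S$ be the mixture conditioned on $S$. Since $Q_w\ge w(S)Q_S$, and $Q_S$ minimizes the mean divergence over $S$,

$$R\le\mathbb E_w[D(P_\gamma\|Q_S)\mid S]-\ln w(S)\le(\sigma-\eta)L-\ln w(S).$$

The claim follows from $R=\sigma L+o(L)$. ∎

## V. Achievability

Both upper bounds use two-part codes. The first part gives a coarse outline of the edge, and the second codes the image for the edges having that outline.

*Lemma 11:* $\sigma_G(u)\le Cu$, so that $c<\infty$.

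*Proof:* For $u\ge1$, use $\sigma_G\le\ln3$. For $u<1$, tile the plane by cells of side $\ell=\lceil1/u\rceil$. Record the length of the edge and the cells it occupies after $0,\ell,2\ell,\dots$ steps. There are at most $L(N+1)^29^{L/\ell}$ records.

Two edges with the same record are linearly homotopic within distance $C\ell$ of either one. Their winding numbers agree outside this neighborhood, so their labels differ on at most $C\ell(L+\ell)$ pixels. Coding with one representative of each record gives $\sigma_G(u)\le(\ln9)/\ell+Cu^2\ell\le Cu$. ∎

*Lemma 12:* Under (A), $\sigma^*\le(c_*+o(1))\,\delta(\ln1/\delta)^{3/4}$.

*Proof:* Let $\ell=\lceil\delta^{-1}\sqrt{\ln1/\delta}\rceil$ and $T=\ln\ell\sim\ln1/\delta$. This time record the length of the edge and its exact positions after $0,\ell,2\ell,\dots$ steps. The logarithm of the number of records is at most

$$C\ln N+CLT/\ell\le o(L)+C\delta\sqrt T\,L .$$

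Let $\mathcal F$ be the family with a given record. Choose $\gamma_0\in\mathcal F$, and put $Z=\max_{\gamma\in\mathcal F}[\xi(\gamma)-\xi(\gamma_0)]$. By (9) and (10), $R^*(\mathcal F)\le\ln\mathbb Ee^{\delta Z}$. The difference $\gamma-\gamma_0$ is a sum of at most $\lceil L/\ell\rceil$ closed paths of the kind in Lemma 8a). Hence

$$\mathbb EZ\le(c_*+o(1))(L+\ell)T^{3/4}.$$

The variable $Z$ depends on at most $C\ell(L+\ell)$ pixels. Each of them can change it by at most a constant, because two edges have winding numbers that differ by at most one. The bounded differences inequality gives

$$\ln\mathbb Ee^{\delta Z}\le\delta\,\mathbb EZ+C\delta^2\ell(L+\ell).$$

Adding the cost of the record, dividing by $L$, and letting $L\to\infty$, we obtain

$$\sigma^*\le(c_*+o(1))\,\delta T^{3/4}+C\delta\sqrt T .\qquad∎$$

Lemmas 9–12 prove Theorem 1b). It remains to remove the knowledge of $p,q,L$, and $N$.

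*Proof of Theorem 1d):* For a given $N$, consider every $L\le(N+1)^2$ and every pair $p',q'$ of positive PMFs whose entries are multiples of $n^{-2}$. For each such triple, take the two PMFs that attain $R$ and $R^*$ on $\mathcal E(N,L)$, and average each with the uniform PMF. Let $Q_N$ be the uniform mixture of these polynomially many PMFs.

For fixed positive $p,q$ and a nearest pair $p',q'$, the ratio $P_\gamma(x)/P'_\gamma(x)$ is $1+O(1/n)$, uniformly in $\gamma$ and $x$. If $Q$ is at least half the uniform PMF, then $|\ln(P_\gamma/Q)|=O(n)$, and hence $D(P_\gamma\|Q)$ and $D(P'_\gamma\|Q)$ differ by $O(1)$. Thus quantizing the parameters changes both minimax values, and the redundancies of the listed codes, by $O(1)$. It follows that $Q_N$ is within $O(\ln n)=o(L)$ of $R$ and of $R^*$ simultaneously.

Finally, extend $Q_N$ to the whole quadrant by independent uniform letters, and mix over $N$ with weights $1/(N(N+1))$. This is the device of slowly decaying weights used in [1]. Scan the quadrant in growing squares and apply arithmetic coding to the mixture. The encoder does not need $N$ in advance, and the additional cost is $O(\ln n)$. This completes the proof of Theorem 1. ∎

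No claim is made here about the computational efficiency of this code.
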